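\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of existence and small--coupling uniqueness\\ for a mean field game of innovation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Research done by one firm raises the productivity of others. Barker, Degond, Martin and Mu\^uls modelled this effect by a stationary mean field game on a bounded interval, with several sectors linked by a network. With the demand level held fixed, they showed that a solution exists, and that it is unique when the links are weak. In this paper, we give a short proof of their theorem for the full range of parameters. We construct the value function by shooting. Its derivative is a fixed quadratic polynomial times a strictly positive function, and this shows that average productivity is a $C^1$ function of the incoming spillover, without any stability estimate.
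\end{abstract}

\section{Introduction}
A firm gains knowledge from its own research and also from the research of other firms. The second source, the knowledge spillover, couples the investment decisions of a whole economy. Before a model of this coupling is used to assess policy, one would like to know that it has an equilibrium, and when it has only one.

Barker, Degond, Martin and Mu\^uls~\cite{BDMM} answered these questions for a model in which productivity lies in a bounded interval and the demand level is a given constant. They proved existence for every network of sectors, and uniqueness for weakly coupled networks. Their model is a mean field game (MFG) in the sense of Lasry and Lions~\cite{LL} and of Huang, Malham\'e and Caines~\cite{HMC}. Related results for several populations with Neumann conditions can be found in~\cite{BC,Cirant}, where the populations interact through their costs; here they interact through the drift. We know of no proof of the theorem other than that of its authors. Our comparisons and theorem numbers refer to the first arXiv version of~\cite{BDMM}.

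That proof freezes the spillover received by a sector at a value $k$, and studies the resulting average productivity $F(k)$. Nearly all of the work goes into defining $F$ and showing that it is Lipschitz. The Hamilton--Jacobi--Bellman (HJB) equation is solved by a theorem on upper and lower solutions, followed by elliptic regularity, the strong maximum principle and Hopf's lemma. Seven properties of the solution $V$ are then established, and these feed a chain of integral estimates with two cases~\cite[Theorem 3.4, Proposition 3.5, Theorem 3.12]{BDMM}. The main obstacle is that the optimal drift contains a power $(V')^{\theta}$. This is not a Lipschitz function of $V'$ when $\theta<1$, and $V'$ does vanish at the boundary.

In this paper, we replace all of these steps by two observations. First, the HJB equation can be solved by shooting from the left endpoint. One sign lemma then gives existence, uniqueness and differentiability in $k$ together. Second, on the productivity interval $[0,\bar z]$ we have $V'=z(\bar z-z)\,q$, with $q$ strictly positive up to the boundary. The singular factor of $(V')^{\theta}$ therefore does not depend on $k$, and $F$ is $C^1$ by the chain rule. We need no bound that is uniform in $k$, no comparison between different values of $k$, and no cases.

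We keep from~\cite{BDMM} the reduction to a finite--dimensional fixed point problem, its solution by Brouwer's theorem and contraction, and the exponential formula for the density (see also~\cite{BDW}). The fact that $V'$ vanishes only to first order at the boundary is also proved and used in~\cite{BDMM}, by a different argument. Our own tools are classical. Shooting is a textbook method, and a form of it was applied to an ergodic Bellman equation on an interval by Ata, Harrison and Shepp~\cite{AHS}. The factorisation combines a standard barrier with Hadamard's lemma. Measuring a positive solution against the distance to the boundary is a familiar device in elliptic theory~\cite{Amann}, where it has also served to linearise singular nonlinearities~\cite{HMV}.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:mfg} states the theorem and contains its whole proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:appendix}, which is not needed for the theorem, adds an explicit uniqueness threshold that is the same for all networks.

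\section{Model development}\label{sec:model}
We recall only the mean field form of the model in~\cite{BDMM}.

\subsubsection*{Firms}
Fix $\bar z,\sigma,\rho,w,B>0$ and $\alpha,\gamma\in(0,1)$. The productivity $z$ of a firm is a diffusion in $\Omega=(0,\bar z)$, with noise strength $\sigma$ and reflection at both ends. Hiring labour $h\geq0$ costs $wh$ and adds $h^{\gamma}$ to the drift. Revenue is earned at the rate
\[ f(z)=B^{1-\alpha}z^{\alpha}\,, \]
where $B$ is the demand level, and profits are discounted at rate $\rho$. We write $\nu=\sigma^2/2$, $\theta=\gamma/(1-\gamma)$ and $M=f(\bar z)$. Note that $0\leq f\leq M$ and $f'\geq f'(\bar z)>0$ in $\Omega$.

\subsubsection*{Spillovers}
There are $L$ sectors. Sector $\ell$ holds a proportion $A_{\ell}$ of the firms, and $m_{\ell}$ is the probability density of their productivity. The link from sector $\ell'$ to sector $\ell$ has strength $p(\ell,\ell')\geq0$. Each firm in sector $\ell$ receives the additional drift
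\[ k_{\ell}(m)=\sum_{\ell'=1}^L S_{\ell,\ell'}\int_{\Omega}z\,m_{\ell'}(z)\,dz\,,\qquad S_{\ell,\ell'}=A_{\ell'}\,p(\ell,\ell')\,. \]
In the notation of~\cite{BDMM}, the $\ell$th column of $S$ has sum $A_{\ell}P_{\ell}$, where $P_{\ell}=\sum_{\ell'}p(\ell',\ell)$, and the sum of all entries of $S$ is $\|PA\|_1$.

\section{The MFG model}\label{sec:mfg}
\subsection{Problem formulation}
Optimising over labour gives the Hamiltonian $H_{\ell}(z,m,\lambda)=g(\lambda)+k_{\ell}(m)\lambda+f(z)$, where, with $\lambda_+=\max(0,\lambda)$,
\[ g(\lambda)=(1-\gamma)\Big(\frac{\gamma}{w}\Big)^{\theta}\lambda_+^{1+\theta}\,,\qquad g'(\lambda)=\Big(\frac{\gamma}{w}\lambda_+\Big)^{\theta}\,. \]
Thus $g\in C^1(\R)$, $g(0)=g'(0)=0$, and $\lambda g(\lambda)\geq0$ for all $\lambda$. The stationary MFG system~\cite[(3.4)]{BDMM} reads, for $\ell=1,\ldots,L$,
\begin{subequations}\label{eq:mfg}
\begin{align}
 &-\nu V_{\ell}''+\rho V_{\ell}-H_{\ell}(z,m,V_{\ell}')=0 && \text{in }\Omega\,,\\
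 &-\nu m_{\ell}''+\big(\partial_{\lambda}H_{\ell}(z,m,V_{\ell}')\,m_{\ell}\big)'=0 && \text{in }\Omega\,,\\
 &V_{\ell}'=0\,,\quad -\nu m_{\ell}'+k_{\ell}(m)\,m_{\ell}=0 && \text{at }z=0,\bar z\,,\\
 &\textstyle\int_{\Omega}m_{\ell}\,dz=1\,.
\end{align}
\end{subequations}

\subsection{Existence and uniqueness of solutions}
\begin{definition}\label{def:sol}
A solution of~\eqref{eq:mfg} is a tuple $(m,V)\in H^1(\Omega)^{2L}$ such that, for each $\ell$, $m_{\ell}$ is a positive probability density, $g(V_{\ell}')\in L^1(\Omega)$, and for all $\varphi\in C^1(\bar\Omega)$
\begin{subequations}
\begin{align}
 \int_{\Omega}\Big[\nu V_{\ell}'\varphi'+\big(\rho V_{\ell}-H_{\ell}(z,m,V_{\ell}')\big)\varphi\Big]dz&=0\,,\label{eq:weakV}\\
 \int_{\Omega}\big[\nu m_{\ell}'-\partial_{\lambda}H_{\ell}(z,m,V_{\ell}')\,m_{\ell}\big]\varphi'\,dz&=0\,.\label{eq:weakm}
\end{align}
\end{subequations}
\end{definition}
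This is the usual weak formulation; the condition on $g(V_{\ell}')$ says only that the integrals exist. The following statement comprises Theorems 3.3 and 3.13 of~\cite{BDMM}.

\begin{theorem}\label{thm:main}
For any data as in Section~\ref{sec:model}, the system~\eqref{eq:mfg} has a solution in $[C^2(\Omega)\cap C^1(\bar\Omega)]^{2L}$. It is the only solution in the sense of Definition~\ref{def:sol} if either of the following holds:
\begin{enumerate}
 \item[(i)] $\sum_{\ell'}A_{\ell'}\,p(\ell,\ell')\leq\delta$ for every $\ell$, where $\delta>0$ depends only on $\bar z,\sigma,\rho,w,B,\alpha,\gamma$;
 \item[(ii)] $CA_{\ell}P_{\ell}<1$ for every $\ell$, where $C<\infty$ depends only on these parameters and on $\|PA\|_1$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof outline.} Replacing $k_{\ell}(m)$ by a number $k\in\R$ gives the auxiliary HJB equation
\begin{equation}\label{eq:hjb}
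 \nu V''=\rho V-g(V')-kV'-f\,,\qquad V'(0)=V'(\bar z)=0\,.
\end{equation}
We solve it in Proposition~\ref{prop:hjb} and factorise $V'$ in Proposition~\ref{prop:factor}. Proposition~\ref{prop:fp} deduces that the mean of the associated density is a $C^1$ function of $k$. The theorem is then a statement about fixed points of a bounded $C^1$ map on $\R^L$.

\medskip
We say that a family of functions $y^k$ is \emph{$C^1$ in $k$} if $y^k(z)$ and $\partial_k y^k(z)$ are jointly continuous in $(z,k)\in\bar\Omega\times\R$. Besides calculus and Brouwer's theorem, we use only the basic theory of initial value problems~\cite[Chapters II and V]{Hartman}, in the following form. Let $G(z,Y,k)$ be continuous on $\bar\Omega\times\R^2\times\R$, with continuous partial derivatives in $Y$ and $k$. Then $Y'=G(z,Y,k)$, $Y(0)=Y_0$ has a unique maximal solution, which is defined on all of $\bar\Omega$ if it stays bounded. The solution is $C^1$ in $(z,Y_0,k)$, and its derivatives in $Y_0$ and $k$ satisfy the linearised equations.

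\subsubsection*{The auxiliary HJB equation}
\begin{lemma}\label{lem:sign}
Let $y\in C^2(\bar\Omega)$ satisfy $y(0)>0$ and $y'(0)=0$, and suppose that $\nu y''\geq\rho y$ at every zero of $y'$. Then $y'(\bar z)>0$.
\end{lemma}
\begin{proof}
Since $y''(0)>0$, we have $y'>0$ just to the right of $0$. At a first zero of $y'$ in $(0,\bar z]$ we would have $y>0$ and $y''\leq0$, contrary to the hypothesis.
\end{proof}

\begin{proposition}\label{prop:hjb}
For each $k\in\R$, problem~\eqref{eq:hjb} has exactly one solution $V^k\in C^2(\bar\Omega)$. Moreover, $V^k$, $(V^k)'$ and $(V^k)''$ are $C^1$ in $k$.
\end{proposition}
\begin{proof}
For $a\in\R$, let $W$ solve the differential equation in~\eqref{eq:hjb} with $W(0)=a$ and $W'(0)=0$. Because $W'g(W')\geq0$, the function $E=1+W^2+\nu(W')^2$ satisfies
\[ E'\leq2W'\big((1+\rho)W-kW'-f\big)\leq cE \]
for some constant $c$. So $W$ exists on all of $\bar\Omega$, and $T(a,k)=W'(\bar z)$ is a $C^1$ function on $\R^2$. Solutions of~\eqref{eq:hjb} correspond to zeros of $T(\cdot,k)$.

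At a zero of $W'$ we have $\nu W''=\rho W-f$, with $0\leq f\leq M$. We apply Lemma~\ref{lem:sign} three times.
\begin{enumerate}
 \item If $a<0$, then $y=-W$ gives $T(a,k)<0$.
 \item If $a>M/\rho$, then $y=W-M/\rho$ gives $T(a,k)>0$.
 \item For any $a$, the function $y=\partial_aW$ solves $\nu y''=\rho y-(g'(W')+k)y'$ with $y(0)=1$ and $y'(0)=0$. This gives $\partial_aT(a,k)>0$.
\end{enumerate}
Hence $T(\cdot,k)$ has exactly one zero $a(k)$, and $a(\cdot)$ is $C^1$ by the implicit function theorem. It follows that $V^k$ and $(V^k)'$ are $C^1$ in $k$. By~\eqref{eq:hjb}, so is $(V^k)''$.
\end{proof}

We denote the optimal drift by $b^k=k+g'\big((V^k)'\big)\in C(\bar\Omega)$, and we set $\eta(z)=z(\bar z-z)$.

\begin{proposition}\label{prop:factor}
We have $(V^k)'=\eta\,q^k$, where $q^k$ is $C^1$ in $k$ and strictly positive on $\bar\Omega$.
\end{proposition}
\begin{proof}
Let $u=(V^k)'$. As $u$ vanishes at both endpoints, for $z\in\Omega$
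\[ \frac{u(z)}{\eta(z)}=\frac{1}{\bar z}\Big(\frac{u(z)}{z}+\frac{u(z)}{\bar z-z}\Big)=\frac{1}{\bar z}\int_0^1\Big[u'(tz)-u'\big(z+t(\bar z-z)\big)\Big]dt\,. \]
The last expression defines $q^k$ on $\bar\Omega$, and it is $C^1$ in $k$ by Proposition~\ref{prop:hjb}.

For positivity, let $\mathcal{L}y=-\nu y''-b^ky'+\rho y$. The right--hand side of the equation in~\eqref{eq:hjb} is $C^1$ in the open interval $\Omega$. So $u\in C^2(\Omega)$, and differentiating gives $\mathcal{L}u=f'\geq f'(\bar z)$ there. On the other hand, $\mathcal{L}\eta=2\nu-(\bar z-2z)b^k+\rho\eta$ is bounded. Therefore $\mathcal{L}(u-\varepsilon\eta)\geq0$ in $\Omega$ for
\begin{equation}\label{eq:eps}
 \varepsilon=\frac{f'(\bar z)}{2\nu+\bar z\|b^k\|_{\infty}+\rho\bar z^2}>0\,.
\end{equation}
The function $u-\varepsilon\eta$ vanishes at both endpoints, and at a negative interior minimum we would have $\mathcal{L}(u-\varepsilon\eta)<0$. Hence $u\geq\varepsilon\eta$, and $q^k\geq\varepsilon$ on $\bar\Omega$ by continuity.
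\end{proof}

\subsubsection*{The auxiliary Fokker--Planck equation}
\begin{definition}\label{def:m}
For $k\in\R$, let
\[ \bar m^k(z)=\exp\Big(\frac1{\nu}\int_0^zb^k(y)\,dy\Big)\,,\qquad m^k=\frac{\bar m^k}{\int_{\Omega}\bar m^k\,dz}\,,\qquad F(k)=\int_{\Omega}z\,m^k\,dz\in[0,\bar z]\,. \]
\end{definition}

\begin{proposition}\label{prop:fp}
The only probability density in $H^1(\Omega)$ satisfying $\nu m'=b^km$ is $m^k$, and $m^k\in C^2(\Omega)\cap C^1(\bar\Omega)$. Moreover, $F\in C^1(\R)$.
\end{proposition}
\begin{proof}
The equation is equivalent to $(m/\bar m^k)'=0$, which proves the first claim. Since $(V^k)'>0$ in $\Omega$, we have $b^k\in C^1(\Omega)\cap C(\bar\Omega)$, which proves the second. Finally, Proposition~\ref{prop:factor} gives
\begin{equation}\label{eq:key}
 b^k=k+\Big(\frac{\gamma}{w}\,\eta\Big)^{\theta}\big(q^k\big)^{\theta}\,.
\end{equation}
The factor containing $\eta$ is continuous and independent of $k$, and $q^k$ takes values in $(0,\infty)$, where $t\mapsto t^{\theta}$ is smooth. So $b^k$ is $C^1$ in $k$. Differentiating under the integral signs in Definition~\ref{def:m} shows that $F\in C^1(\R)$.
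\end{proof}

\subsubsection*{The fixed point problem}
As in~\cite{BDMM}, define $\Phi:\R^L\to\R^L$ by $\Phi_{\ell}(\kappa)=\sum_{\ell'}S_{\ell,\ell'}F(\kappa_{\ell'})$.

\begin{proposition}\label{prop:equiv}
The solutions of~\eqref{eq:mfg} are exactly the tuples $(m^{\kappa_{\ell}},V^{\kappa_{\ell}})_{\ell=1}^L$ with $\Phi(\kappa)=\kappa$.
\end{proposition}
\begin{proof}
For such a tuple $k_{\ell}(m)=\kappa_{\ell}$, so~\eqref{eq:mfg} holds classically by Propositions~\ref{prop:hjb} and~\ref{prop:fp}. Integrating by parts gives~\eqref{eq:weakV}, and the integrand in~\eqref{eq:weakm} is zero.

Conversely, let $(m,V)$ be a solution and put $\kappa_{\ell}=k_{\ell}(m)$. By~\eqref{eq:weakV}, $\nu V_{\ell}''=\rho V_{\ell}-H_{\ell}(z,m,V_{\ell}')$ in the sense of distributions. The right--hand side is integrable, so $V_{\ell}'\in C(\bar\Omega)$. The right--hand side is then continuous, so $V_{\ell}\in C^2(\bar\Omega)$. Integrating~\eqref{eq:weakV} by parts now gives $V_{\ell}'(0)=V_{\ell}'(\bar z)=0$, and hence $V_{\ell}=V^{\kappa_{\ell}}$. In~\eqref{eq:weakm}, $\varphi'$ is an arbitrary continuous function, so $\nu m_{\ell}'=b^{\kappa_{\ell}}m_{\ell}$ and $m_{\ell}=m^{\kappa_{\ell}}$. The definition of $\kappa$ then reads $\kappa=\Phi(\kappa)$.
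\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ be the largest row sum of $S$. The map $\Phi$ is continuous and takes all its values in $[0,r\bar z]^L$, so it has a fixed point by Brouwer's theorem. Proposition~\ref{prop:equiv} turns this into a solution, which has the stated regularity by Propositions~\ref{prop:hjb} and~\ref{prop:fp}.

For uniqueness, let $K(s)=\max_{[0,s\bar z]}|F'|$. This is finite, non--decreasing in $s$, and does not involve the network. If $\kappa$ and $\tilde\kappa$ are fixed points, both lie in $[0,r\bar z]^L$. By the mean value theorem, the numbers $x_{\ell}=|\kappa_{\ell}-\tilde\kappa_{\ell}|$ satisfy
\begin{equation}\label{eq:contract}
 x_{\ell}\leq K(r)\sum_{\ell'=1}^LS_{\ell,\ell'}\,x_{\ell'}\,.
\end{equation}
In case (i), take $\delta=1/(1+K(1))$. Then $rK(r)<1$, and maximising~\eqref{eq:contract} over $\ell$ gives $x=0$. In case (ii), take $C=K(\|PA\|_1)\geq K(r)$. Summing~\eqref{eq:contract} gives $\sum_{\ell}x_{\ell}\leq\sum_{\ell}CA_{\ell}P_{\ell}\,x_{\ell}$, and again $x=0$. Uniqueness follows from Proposition~\ref{prop:equiv}.
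\end{proof}

\begin{remark}
Our $C$ is the least Lipschitz constant of $F$ on $[0,\bar z\|PA\|_1]$. The constant in~\cite[Theorem 3.13]{BDMM} is introduced as a Lipschitz constant of the same function on the same interval, so nothing is lost in condition (ii).
\end{remark}

\section{Conclusion and future research}\label{sec:conclusion}
For a fixed demand level, existence and small--coupling uniqueness in the innovation MFG both follow from the fact that $F$ is $C^1$. Shooting and the factorisation~\eqref{eq:key} are enough to prove this. The argument uses only that the revenue $f$ is non--negative and continuous on $\bar\Omega$, and $C^1$ in $\Omega$ with $\inf f'>0$.

We have not treated the variant in the simulations of~\cite{BDMM}, where $B$ is itself determined by the distribution of firms. Nor have we decided whether strongly coupled networks can have several equilibria. Finer information on the shape of $F$ would be a natural starting point for the second question.

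\appendix
\section{An explicit uniqueness threshold}\label{sec:appendix}
Once $F'$ is known to exist, it can be estimated directly. The bound below holds on all of $[0,\infty)$, so it removes the dependence on $\|PA\|_1$ from Theorem~\ref{thm:main}(ii). Let
\[ U_0=\Big(\frac{M}{1-\gamma}\Big)^{1-\gamma}\Big(\frac{w}{\gamma}\Big)^{\gamma}\,,\qquad \Lambda=\frac{1}{f'(\bar z)}\Big((2\nu+\rho\bar z^2)U_0+\frac{\bar zM}{1-\gamma}\Big)\,. \]
Here $g(U_0)=M$, and $U_0$ is the gradient bound of~\cite[Proposition 3.5]{BDMM}, which we derive again below.

\begin{proposition}
For every $k\geq0$,
\[ |F'(k)|\leq K_*:=\frac{\bar z^2}{\nu}+\frac{2\bar z^{1+2\gamma}\,g'(U_0)\,\Lambda^{1-\gamma}}{(1-\gamma)\nu^2}\,. \]
Consequently, \eqref{eq:mfg} has a unique solution whenever the spectral radius of $S$ is less than $1/K_*$.
\end{proposition}
\begin{proof}
We drop the superscript $k$, write a dot for $\partial_k$, and set $u=V'$ and $U=\max u$. Since $u>0$ in $\Omega$ and $u'(\bar z)\leq0$, equation~\eqref{eq:hjb} gives $\rho V\leq\rho V(\bar z)\leq M$. At a maximum point of $u$ it then gives $g(U)+kU\leq M$. Hence $U\leq U_0$ and $U\|b\|_{\infty}=kU+g(U)/(1-\gamma)\leq M/(1-\gamma)$. With $\varepsilon$ from~\eqref{eq:eps}, this shows that $U/\varepsilon\leq\Lambda$, and so
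\begin{equation}\label{eq:ratio}
 \eta/\Lambda\leq u/U\leq1\,.
\end{equation}

Differentiating~\eqref{eq:hjb} in $k$ gives $\mathcal{L}\dot V=u$, with $\dot V'=\dot u=0$ at both endpoints. At a maximum point of $\dot V$, even an endpoint, we have $\dot V'=0$ and $\dot V''\leq0$. Thus $\rho\dot V\leq U$, and in the same way $\dot V\geq0$. Therefore $|\nu(m\dot u)'|=m\,|\rho\dot V-u|\leq mU$. As $m$ is increasing, integration from $0$ gives $|\dot u|\leq\bar zU/\nu$. Using~\eqref{eq:ratio} and $\theta\geq\gamma$, we find in $\Omega$
\[ |\dot b-1|=g''(u)\,|\dot u|\leq\frac{\theta\bar z}{\nu}\,g'(U)\Big(\frac uU\Big)^{\theta-1}\leq\frac{\theta\bar z}{\nu}\,g'(U_0)\Big(\frac{\Lambda}{\eta}\Big)^{1-\gamma}\,. \]
Moreover $(\bar z/\eta)^{1-\gamma}\leq z^{\gamma-1}+(\bar z-z)^{\gamma-1}$, so $\int_{\Omega}\eta^{\gamma-1}dz\leq2\bar z^{2\gamma-1}/\gamma$. Definition~\ref{def:m} now yields
\[ |F'(k)|=\frac1{\nu}\bigg|\int_{\Omega}\big(z-F(k)\big)\,m(z)\int_0^z\dot b(y)\,dy\,dz\bigg|\leq\frac{\bar z}{\nu}\int_{\Omega}|\dot b|\,dz\leq K_*\,. \]
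Finally, $S$ has non--negative entries, so~\eqref{eq:contract} can be iterated to give $0\leq x\leq(K_*S)^nx$ componentwise. The right--hand side tends to zero when $K_*S$ has spectral radius less than one.
\end{proof}

\end{document}
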